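# A Short Proof of the Bound on Modeling Error in Observable Operator Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error controlling algorithm for observable operator models (OOMs) rests on a theorem of Zhao, Jaeger and Thon, which bounds the relative error of the estimated operators by the errors in the counting matrices. We give a simpler proof of this theorem. When the empirical denominator of the learning equation is held fixed, the estimator becomes a linear map. Applied to the exact probabilities, this map yields a matrix that is close to both the true and the estimated operators, so the triangle inequality bounds the error. The proof needs no perturbed inverse, no block-diagonal matrix and no structure theory of OOMs. It applies to finite-alphabet processes whether or not they have a finite-dimensional OOM, and it gives the best possible constants.

## 1 Introduction

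An observable operator model (OOM) describes a stochastic symbol sequence by assigning a matrix to each symbol, so that probabilities of strings are obtained from matrix products (Jaeger, 2000). These matrices can be estimated constructively. String frequencies are collected in *counting matrices*, compressed by two auxiliary matrices $C$ and $Q$, and inserted into a linear *learning equation*.

Zhao, Jaeger and Thon (2009a, Proposition 3) showed how $C$ and $Q$ govern the accuracy of this procedure. If the two kinds of counting matrices have errors at most $\delta_V$ and $\delta_W$, then the relative error of the estimated operators is at most $\kappa(\delta_V+\ell\delta_W)$. Here $\ell$ is the number of symbols, and $\kappa$ is computable from $C$, $Q$ and the data. Their error controlling algorithm and its constructive successor (Zhao et al., 2009b) choose $C$ and $Q$ to make $\kappa$ small.

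The original proof expands the learning equation around the empirical matrices and solves the resulting relation for the error. Thon and Jaeger (2015) adapted that proof to general sequential systems, and stated the bound in a form which, for OOMs, has $\sqrt\ell$ in place of $\ell$.[^1] Related estimates for hidden Markov models were obtained from matrix perturbation theory by Hsu et al. (2012).

In this note the expansion is replaced by a comparison with one intermediate matrix. We obtain the bound with $\sqrt\ell$, and hence the original theorem. The contribution is the proof, and we do not claim the improved constant as new.

Three ingredients are borrowed. The first is the classical practice of bounding the error of a linear system through a residual (Higham, 2002, Chapter 7), of which our comparison is an instance. The second is the absorption of the empirical denominator into $Q$, which Zhao et al. (2009a, Section 3.2) use after their proof to simplify the minimization of $\kappa$. The third, also theirs, is the use of column sums to pass from absolute to relative error.

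Section 2 fixes the setting. Section 3 contains the proof and compares it with the earlier one. Section 4 shows that the constants cannot be lowered, and Section 5 concludes.

[^1]: The statement and proof of Thon and Jaeger are described from memory. No argument below depends on them.

## 2 The Basics of OOM Learning

**The probability matrices.** Consider a stochastic process with values in an alphabet $O$ of size $\ell$, and write $P(\bar x)$ for the probability that it begins with the string $\bar x$. Thus $\sum_{a\in O}P(\bar xa)=P(\bar x)$. Given *indicative strings* $\bar a_1,\dots,\bar a_r$ and *characteristic strings* $\bar b_1,\dots,\bar b_r$, put

$$V=\big[P(\bar a_j\bar b_i)\big]_{i,j},\qquad W_a=\big[P(\bar a_j a\bar b_i)\big]_{i,j}\quad(a\in O).$$

Let $V^*$ and $W_a^*$ be estimates of these matrices. In practice they are counting matrices, but here they may be any real $r\times r$ matrices.

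**The learning equation.** Take $C\in\mathbb R^{m\times r}$ and $Q\in\mathbb R^{r\times m}$ such that $CVQ$ and $CV^*Q$ are nonsingular. The true and the estimated operators are

$$\tau_a=(CW_aQ)(CVQ)^{-1},\qquad \hat\tau_a=(CW_a^*Q)(CV^*Q)^{-1}. \tag{1}$$

With $\mathbf 1_n$ denoting the vector of $n$ ones, we make the two usual normalization assumptions:

$$\mathbf 1_m^{\mathsf T}C=\mathbf 1_r^{\mathsf T},\qquad \sum_{i=1}^rP(\bar x\bar b_i)=P(\bar x)\quad\text{for all strings }\bar x. \tag{2}$$

The second holds, for example, when the $\bar b_i$ enumerate all strings of some fixed length.

**Norms.** We use the Frobenius norm $\|A\|=(\sum_{i,j}A_{ij}^2)^{1/2}$, which satisfies $\|AB\|\leqslant\|A\|\,\|B\|$. Dropping the index $a$ means stacking the $\ell$ matrices vertically. This defines $\tau$, $\hat\tau$, $W$ and $W^*$. The squared norm of a stack is the sum of the squared norms of its blocks.

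**A note on the original hypotheses.** This paragraph only confirms that our setting contains that of Zhao et al. (2009a). They assume a minimal $m$-dimensional OOM, so that $P(\bar x)=\mathbf 1_m^{\mathsf T}\phi_{\bar x}\boldsymbol w_0$ with $\phi_{x_1\dots x_n}=\phi_{x_n}\cdots\phi_{x_1}$. Let $\Pi$ have rows $\mathbf 1_m^{\mathsf T}\phi_{\bar b_i}$ and let $\Phi$ have columns $\phi_{\bar a_j}\boldsymbol w_0$. They require that $C$ and $\Pi$ have column sums $1$, and that $C\Pi$ and $\Phi Q$ be nonsingular. Then (2) holds, since

$$\sum_iP(\bar x\bar b_i)=\mathbf 1_r^{\mathsf T}\Pi\phi_{\bar x}\boldsymbol w_0=P(\bar x).$$

Moreover $V=\Pi\Phi$ and $W_a=\Pi\phi_a\Phi$. Hence $CVQ$ is nonsingular, and $\tau_a=(C\Pi)\phi_a(C\Pi)^{-1}$ is the given model in another basis.

## 3 Error Analysis of the Learning Equation

### 3.1 The Bound and Its Proof

**Proposition 1** *In the setting of (1) and (2), suppose that $\|V-V^*\|\leqslant\delta_V$ and $\|W-W^*\|\leqslant\delta_W$, and let $\kappa=\|C\|\cdot\|Q(CV^*Q)^{-1}\|$. Then*

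$$\frac{\|\tau-\hat\tau\|}{\|\tau\|}\;\leqslant\;\kappa\big(\delta_V+\sqrt\ell\,\delta_W\big)\;\leqslant\;\kappa\big(\delta_V+\ell\,\delta_W\big). \tag{3}$$

*Proof:* The linear map $L(X)=(CXQ)(CV^*Q)^{-1}$ satisfies $\|L(X)\|\leqslant\kappa\|X\|$. By (1),

$$L(V^*)=I_m,\qquad L(W_a^*)=\hat\tau_a,\qquad L(W_a)=\tau_aL(V),$$

the last because $CW_aQ=\tau_a\,CVQ$. So the matrix $\tau L(V)$ is close to both $\tau$ and $\hat\tau$:

$$\|\tau L(V)-\tau\|=\|\tau L(V-V^*)\|\leqslant\kappa\delta_V\|\tau\|,$$

$$\|\tau L(V)-\hat\tau\|^2=\sum_a\|L(W_a-W_a^*)\|^2\leqslant\kappa^2\delta_W^2 .$$

The triangle inequality gives

$$\|\tau-\hat\tau\|\leqslant\kappa\big(\delta_V\|\tau\|+\delta_W\big). \tag{4}$$

By (2), the $j$-th columns of $\sum_aCW_a$ and of $CV$ both sum to $P(\bar a_j)$. Multiplying both matrices on the right by $Q(CVQ)^{-1}$ shows that $\sum_a\tau_a$ and $I_m$ have equal column sums. The $\ell m^2$ entries of $\tau$ therefore add up to $m$, and the Cauchy–Schwarz inequality gives $\|\tau\|\geqslant1/\sqrt\ell$. Dividing (4) by $\|\tau\|$ yields (3). $\square$

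The intermediate matrix $\tau L(V)$ has a direct meaning. Its blocks $L(W_a)$ are the operators that the algorithm would return if it were given the exact $W_a$ together with the empirical $V^*$. Going from $\tau$ to this matrix incurs only the error in $V^*$, and going on to $\hat\tau$ incurs only the error in $W^*$. Both errors pass through the same map $L$, which explains why one constant $\kappa$ controls them.

### 3.2 Comparison with the Earlier Proof

The proof of Zhao et al. (2009a) is itself short, so we list exactly which of its steps have been removed.

1. *The perturbed inverse.* The earlier proof substitutes the perturbations into the numerator and denominator of (1) and factors the denominator. This introduces a third inverse, that of $I_m+C(V-V^*)Q(CV^*Q)^{-1}$, which is then cleared again to reach a formula for $\tau-\hat\tau$. The two differences estimated above combine to that same formula, but each is immediate from linearity, so the calculation is not needed.

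2. *The block-diagonal matrix.* The earlier proof handles the stack through $\operatorname{diag}(C,\dots,C)$ and evaluates its norm as $\sqrt\ell\,\|C\|$. Applying $L$ to each block removes this matrix, and with it the loss of a factor $\sqrt\ell$.

3. *The structure theory.* The earlier proof takes the column sums of $\tau$ from the characterization of minimal OOMs. To apply it, one first identifies $\tau$ as an OOM, using the factorization $V=\Pi\Phi$ and the easy direction of the equivalence theorem for OOMs. We obtain the column sums by adding probabilities. As a result, the process need not have an OOM of dimension $m$, or of any finite dimension.

Two further observations follow from the proof.

- The only property of $\kappa$ that was used is $\|L(X)\|\leqslant\kappa\|X\|$. Hence (3) remains true when both factors of $\kappa$ are measured in the spectral norm, which never exceeds the Frobenius norm.

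- Inequality (4) uses only (1), so it holds for arbitrary real matrices $V$ and $W_a$. Let $\rho$ be the spectral radius of $\sum_a\tau_a$. Then $\rho\leqslant\|\sum_a\tau_a\|\leqslant\sum_a\|\tau_a\|\leqslant\sqrt\ell\,\|\tau\|$. Whenever $\rho>0$, (4) therefore gives
$$\frac{\|\tau-\hat\tau\|}{\|\tau\|}\leqslant\kappa\Big(\delta_V+\frac{\sqrt\ell}{\rho}\,\delta_W\Big),$$
which is the form of the bound for general sequential systems (Thon and Jaeger, 2015).

## 4 An Example

Consider independent throws of a fair die with $\ell$ faces. Take $m=r=1$ and $C=Q=1$, and let $\bar a_1$ and $\bar b_1$ be the empty string. Then $V=1$, $W_a=\tau_a=1/\ell$ and $\|\tau\|=1/\sqrt\ell$.

**Arbitrary perturbations.** For $s,t\geqslant0$ put $V^*=1+s$ and $W_a^*=(1-t)/\ell$. Then $\kappa=1/(1+s)$, and the errors are exactly $\delta_V=s$ and $\delta_W=t/\sqrt\ell$. Since $\hat\tau=\frac{1-t}{1+s}\,\tau$,

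$$\frac{\|\tau-\hat\tau\|}{\|\tau\|}=\frac{s+t}{1+s}=\kappa\big(\delta_V+\sqrt\ell\,\delta_W\big).$$

So the first inequality in (3) is attained for every $\ell$ and all values of $\delta_V$ and $\delta_W$.

**Counting matrices.** If the estimates are relative frequencies in a training sequence, then $V^*=1$, $\kappa=1$ and $\hat\tau=W^*$. The relative error is $\sqrt\ell\,\|W-W^*\|$ for every training sequence. Thus the factor $\sqrt\ell$ cannot be lowered for actual counts either.

## 5 Conclusions

The bound on modeling error follows from two elementary facts. The learning equation is linear once its empirical denominator is fixed, which bounds the absolute error. Probabilities of continuations add up to the probability of their prefix, which keeps $\|\tau\|$ away from zero. Together these give the theorem of Zhao, Jaeger and Thon under weaker hypotheses than the original ones, and with optimal constants.
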